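# Half Thresholding Can Beat the Sharp $L_1$ Threshold for Random Sparse Signals under Fourier-Type Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** We study noiseless recovery of a $k$-sparse signal in $R^n$ with random support and random signs, where $n^\theta\le k\le n^{1-\theta}$ for a fixed $\theta>0$. The measurements are $m$ random rows of an orthogonal matrix with entries $O(n^{-1/2})$, such as the real Fourier, cosine or Walsh–Hadamard matrix. We prove that $L_1$ minimization has a sharp threshold at $m=2k\log(n/k)$, as it does for Gaussian matrices. We also prove that a Barzilai–Borwein-like half thresholding algorithm with slow continuation, whose jump is smoothed on a short interval, recovers the signal with high probability when $m\ge(2+\varepsilon)\kappa k\log(n/k)$. Here $\kappa\le1$ is a fixed bound on an explicit functional of the magnitudes. For independent magnitudes with a nonincreasing density, one can take $\kappa=1/3$. No smoothing is needed if the thresholds stay away from the magnitudes. The proofs use only deterministic properties of the matrix, and they also separate the two methods on explicit Kerdock frames.

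**Keywords** $L_{1/2}$ regularized problem · Iterative half thresholding algorithm · Barzilai–Borwein steplength · Phase transition · Tight frame

**Mathematics Subject Classification** 94A12 · 90C26 · 65F22 · 60B20

## 1 Introduction

This paper is concerned with recovering a $k$-sparse vector $x^*\in R^n$ from $b=Ax^*$, where $A\in R^{m\times n}$, by means of the $L_2$–$L_{1/2}$ problem

$$\min_{x\in R^n}F_\rho(x)\triangleq f(x)+\rho\|x\|_{1/2}^{1/2},\qquad f(x)=\tfrac12\|Ax-b\|^2. \tag{1.1}$$

One accepts the nonconvexity of (1.1) in the hope of needing fewer measurements than the convex problem

$$\min_{x\in R^n}\|x\|_1\qquad\text{s.t.}\qquad Ax=b. \tag{1.2}$$

Xu et al. [24] introduced the iterative half thresholding algorithm for (1.1). Wu, Sun and Li [23] combined it with the Barzilai–Borwein (BB) steplength [1] and a nonmonotone line search. They proved that accumulation points are stationary and bounded the iteration complexity. Whether the iterates find $x^*$ was left to their experiments. There $\rho$ is reduced in stages, $A$ has orthonormal rows, and the signal has a random support and random signs. The last two features are the starting point of our analysis.

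For Gaussian matrices much is known. Donoho and Tanner [8] showed that the threshold of (1.2) is asymptotic to $2k\log(n/k)$ in the very sparse limit, whatever the magnitudes of the entries. The Gaussian phase transition extends to matrices with independent entries [2,15]. Nonconvex methods are sensitive to the magnitudes. Zheng et al. [25] and Takeuchi [18] quantified this for message passing through state evolution, and Wen et al. [22] did so for orthogonal matching pursuit.

Matrices with a fast transform have far less independence. Experiments indicate that partial Fourier matrices, and even some deterministic frames, have the Gaussian threshold [9,14]. The classical theorems require $m\ge Ck\log n$ with a large or unspecified constant; see [6,7] for random rows and [5,19] for random signals. Schnass [17] showed that decaying magnitudes help orthogonal matching pursuit on incoherent dictionaries. Jiao et al. [13] analyzed soft and hard thresholding with continuation under a coherence condition. Precise universality results for message passing on structured matrices [10,21] concern proportional dimensions and a fixed number of iterations. To our knowledge, the constant for exact recovery from Fourier-type measurements at sublinear sparsity has not been determined, even for (1.2).

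We treat signals with random support and signs and $n^\theta\le k\le n^{1-\theta}$. The matrix is any tight frame with polynomially small coherence whose restricted isometry constant tends to zero at some order $s$, where $n^\theta\le s\le k$. Our results are as follows.

- A BB-like half thresholding algorithm with slow continuation and a smoothed jump recovers $x^*$ when $m\ge(2+\varepsilon)\kappa k\log(n/s)$. The fixed number $\kappa$ bounds the ratio $K/k$, where $K\le k$ is defined in (2.4). For $s\ge kn^{-o(1)}$ the same holds for the unsmoothed iteration of [23], with fine backtracking, provided that the thresholds stay away from the magnitudes.
- Problem (1.2) recovers $x^*$ when $m\ge(2+\varepsilon)k\log(n/s)$.
- Problem (1.2) fails when $m\le(2-\varepsilon)k\log(n/k)$. This needs coherence at most $m^{-1/3}$, but no restricted isometry.

For Fourier-type matrices one can take $s\approx k/\log^5n$. The logarithmic losses of restricted isometry theory then appear only inside a logarithm. The $L_1$ threshold is therefore sharp, and for Gaussian magnitudes, for example, smoothed half thresholding needs asymptotically at most one third as many measurements.

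The form of $K$ is the one suggested by Gaussian state evolution [18,25]. The difficulty is to justify it for arbitrarily many iterations when the matrix supplies no randomness. We regard each iterate as a function of the signs of $x^*$ and show that its discrete Jacobian stays close to a diagonal matrix. The logarithmic Sobolev inequality on the cube then gives the Gaussian tail bound with the correct constant.

Section 2 contains the algorithm and the geometric preliminaries. Section 3 proves convergence to $x^*$. Section 4 treats $L_1$ minimization, and Sect. 5 compares the two methods on concrete matrices.

## 2 Preliminaries and the Algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms and $t_+=\max\{t,0\}$. Scalar functions act on vectors componentwise. For a matrix $W$, the submatrix with rows $I$ and columns $J$ is $W_{I,J}$, and $W_J=W_{J,J}$. The letter $C$ denotes absolute constants. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

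Let $h$ be the odd function that vanishes on $[-1,1]$ and whose value at $z>1$ is the root $t>2/3$ of

$$t+\tfrac13(3t/2)^{-1/2}=z. \tag{2.1}$$

This is half thresholding with threshold one. Indeed, if $\tau=\frac32(\rho/\lambda)^{2/3}$, then $\tau h(y/\tau)$ minimizes $\frac\lambda2(t-y)^2+\rho|t|^{1/2}$ over $t$ [24].

Put $r(z)=z-h(z)$. On $[0,1]$ we have $r(z)=z$. On $(1,\infty)$, Eq. (2.1) shows that $r$ decreases, that $0<r(z)\le z^{-1/2}/3$, and that $h'$ and $h''$ are bounded.

Fix a nondecreasing $C^2$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\delta<1$ define

$$h_\delta(z)=\chi\big((|z|-1)/\delta\big)h(z),\qquad r_\delta(z)=z-h_\delta(z).$$

Then $h_\delta$ is odd and $C^2$, and it differs from $h$ only where $1<|z|<1+\delta$. Moreover,

$$|r_\delta(z)|\le(1+\delta)\Big|r\Big(\frac z{1+\delta}\Big)\Big|\le1+\delta,\qquad |h_\delta'|\le\frac C\delta,\qquad |h_\delta''|\le\frac C{\delta^2}. \tag{2.2}$$

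**Algorithm 2.1** (BB-like half thresholding with continuation) Choose $\varepsilon\in(0,1]$, $\delta\in(0,1)$, $0<\lambda_{\min}\le1\le\lambda_{\max}$ and $\rho_0\ge\|b\|^{3/2}$. In the *smoothed version* let $\eta=h_\delta$. In the *exact version* let $\eta=h$, and choose $0<\gamma\le\delta^4$, $1<\sigma_1<\sigma_2\le1+\delta^4$ and an integer $M\ge0$. Start from $x^0=0$, $\bar\lambda=1$ and $j=0$.

Step 1. Take $\bar\lambda$ as the trial value of $\lambda_j$.

Step 2. With $\tau_j=\frac32(\rho_j/\lambda_j)^{2/3}$, compute

$$x^{j+1}=\tau_j\,\eta\Big(\frac{x^j-\nabla f(x^j)/\lambda_j}{\tau_j}\Big). \tag{2.3}$$

Step 3. (Exact version only.) If

$$F_{\rho_j}(x^{j+1})>\max_{0\le i\le\min(j,M)}F_{\rho_j}(x^{j-i})-\gamma\|x^{j+1}-x^j\|^2,$$

multiply $\lambda_j$ by a number in $[\sigma_1,\sigma_2]$ and return to Step 2.

Step 4. If $d=x^{j+1}-x^j\ne0$, let $\bar\lambda$ be the point of $[\lambda_{\min},\lambda_{\max}]$ nearest to $\|Ad\|^2/\|d\|^2$.

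Step 5. Choose $\rho_{j+1}\in[(1-\varepsilon/20)\rho_j,\rho_j]$, increase $j$ by one and return to Step 1.

The exact version is the iteration of [23] with $\rho$ updated between steps. The choice in Step 5 may depend on the iterates.

We next describe the signal. Magnitudes $a_1,\dots,a_k>0$ are given. They are placed at distinct, uniformly random positions and multiplied by independent uniform signs. We denote the support by $S$ and the sign vector by $\xi\in\{\pm1\}^S$. The *effective sparsity* is

$$K=\sup_{\tau>0}\sum_{i=1}^kr(a_i/\tau)^2\le k. \tag{2.4}$$

The algorithm uses neither $k$ nor $K$.

For the matrix, put

$$R=n/m,\qquad W=A^TA-I,\qquad \mu=\max_{i,l}|W_{il}|,\qquad \Delta_s=\max_{|J|\le s}\|W_J\|.$$

Thus $\mu$ measures both the coherence and the deviation of the columns from unit length. We call $A$ a *tight frame* if $AA^T=RI$. In that case

$$W^2=(R-2)W+(R-1)I,\qquad \operatorname{tr}W=0,\qquad \sum_lW_{il}^2\le R(1+\mu). \tag{2.5}$$

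**Assumption 2.1** The matrix $A$ is a deterministic tight frame. For a fixed $\theta>0$ and some integer $s=s(n)$,

$$n^\theta\le s\le k\le n^{1-\theta},\qquad\mu\le n^{-\theta},\qquad\Delta_s\to0.$$

We set $\ell=\log(n/s)$ and $s_0=\lfloor s/\log^2n\rfloor$. Note that $\theta\log n\le\ell\le\log n$.

We use three known tools. The first is Bernstein's inequality. In particular, a sum $X$ of independent terms in $[0,B]$ satisfies

$$\mathbb P\big(X>\mathbb EX+\sqrt{2Bt\,\mathbb EX}+Bt\big)\le e^{-t}. \tag{2.6}$$

The same bound holds for sampling without replacement [12]. The other two tools are the following lemmas.

**Lemma 2.1** (Tropp [20]) *Let $H$ be a symmetric $n\times n$ matrix with zero diagonal. Let $\Pi,\Pi'$ be independent diagonal matrices with independent Bernoulli$(\pi)$ diagonal entries. Then $\mathbb E\|\Pi H\Pi\|\le C\,\mathbb E\|\Pi H\Pi'\|$, and*

$$\mathbb E\|\Pi H\Pi\|\le C\Big(\log n\max_{i,l}|H_{il}|+\sqrt{\pi\log n}\,\max_i\|He_i\|+\pi\|H\|\Big).$$

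For a function $g$ on the cube, let $D_lg(\xi)=(g(\xi)-g(\xi^l))/2$, where $\xi^l$ is $\xi$ with sign $l$ reversed. Put $\Gamma(g)=\sum_l(D_lg)^2$.

**Lemma 2.2** ([3, Chaps. 3 and 5]) *Let $\xi$ be uniform on the cube.*

(i) *$\operatorname{Var}g\le\mathbb E\Gamma(g)$, and $\operatorname{Ent}(e^g)\le\frac12\mathbb E[\Gamma(g)e^g]$, where $\operatorname{Ent}X=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$.*

(ii) *If $Z$ is the pointwise maximum of a family of functions $g$, each with $\Gamma(g)\le\nu$ everywhere, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(4\nu)}$.*

The entropy bound is the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\mathbb E\Gamma(g)$, combined with $(e^{a/2}-e^{a'/2})^2\le(a-a')^2(e^a+e^{a'})/8$.

When $k/m$ is of order $1/\log n$, a direct use of Lemma 2.1 gives only $\|W_S\|=O(1)$. We need $o(1)$, and we obtain it by applying the lemma to a square.

**Proposition 2.1** *Let Assumption 2.1 hold and let $k/m=O(1/\log n)$. With high probability, the positions of the entries of $x^*$ have the following properties.*

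(i) *Uniformly in $i\le n$ and $\tau>0$,*

$$\sum_{l\in S}W_{il}^2\le\frac km+o(1/\ell),\qquad\sum_{l\in S}W_{il}^2\,r(x_l^*/\tau)^2\le\frac Km+o(1/\ell).$$

(ii) *$\|W_{S\cup J}\|=o(1)$, uniformly over all $J$ with $|J|\le2s_0$.*

*Proof* (i) For an interval $I$, let $S_I$ be the set of positions whose magnitudes lie in $I$. At most $k^2$ nonempty sets arise in this way, and each is a uniformly random set of its size. Apply (2.5) and (2.6) with $B=\mu^2$ and $t=4\log n$. With high probability,

$$\sum_{l\in S_I}W_{il}^2\le|S_I|/m+O(\mu\log n)\qquad\text{for all }i\text{ and }I.$$

This gives the first bound. On $(0,\infty)$ the function $r^2$ takes values in $[0,1]$, and its upper level sets are intervals. Integration over the levels gives the second bound.

(ii) We may take $J$ disjoint from $S$. Since $\|W_J\|\le\Delta_s$, it suffices to bound $W_{S,J}$ and $W_S$.

Fix a unit vector $y$ with at most $2s_0$ nonzero entries. By (2.5), $\|Wy\|^2\le2R$. The $\lfloor s/2\rfloor$ largest entries of $Wy$ have norm at most $\Delta_s$, so every other entry has square at most $1/s$ for large $n$. Apply (2.6) to those other entries, with $t=3s_0\log(5n)$. Outside an event of probability $(5n)^{-3s_0}$,

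$$\|(Wy)_S\|^2\le\Delta_s^2+O(1/\log n).$$

Take a $\frac12$-net of the unit sphere on each support of size $2s_0$. These nets can be chosen with at most $(5n)^{2s_0}$ points in total. A union bound gives $\max_J\|W_{S,J}\|=o(1)$.

For $W_S$, take $\Pi,\Pi'$ as in Lemma 2.1 with $\pi=2k/n$, so that $\pi R=O(1/\log n)$. The set $S$ can be coupled to lie in the set selected by $\Pi$ with high probability. It is therefore enough to show that $X=\mathbb E\|\Pi W\Pi\|$ tends to zero.

Put $H=W\Pi'W$. The diagonal of $W$ has norm at most $\mu$, so the first inequality of Lemma 2.1 gives

$$X\le C\mu+C\,\mathbb E\|\Pi W\Pi'\|\le C\mu+C\big(\mathbb E\|\Pi H\Pi\|\big)^{1/2}. \tag{2.7}$$

Each $H_{il}$ is a sum of independent terms bounded by $\mu^2$. Its mean is $\pi(W^2)_{il}$ and its variance is at most $2\pi R\mu^2$. By (2.5) and Bernstein's inequality,

$$\mathbb E\max_{i\ne l}|H_{il}|=O(\mu\log n),\qquad\mathbb E\max_iH_{ii}=O(1/\log n).$$

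Also $\mathbb E\|H\|=\mathbb E\|\Pi'W^2\Pi'\|\le R(1+X)$. Since $H$ is positive semidefinite, $\|He_i\|^2\le\|H\|H_{ii}$.

Now condition on $\Pi'$ and apply the second inequality of Lemma 2.1 to the off-diagonal part of $H$. Averaging over $\Pi'$ with the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\|\Pi H\Pi\|=O\Big(\frac1{\log n}+\mu\log^2n+\sqrt{\pi R(1+X)}+\pi R(1+X)\Big)=O\Big(\frac{1+X}{\sqrt{\log n}}\Big).$$

Together with (2.7), this yields $X=O(\log^{-1/4}n)$. □

## 3 The Convergence of the Algorithm to the Signal

Throughout this section Assumption 2.1 holds, $\kappa,\varepsilon\in(0,1]$ are fixed, and

$$K\le(\kappa+o(1))k,\qquad m\ge(2+\varepsilon-o(1))\,\kappa k\ell. \tag{3.1}$$

The number $\delta$ is fixed and sufficiently small in terms of $\kappa$ and $\varepsilon$, and $n$ is large. We condition on positions that satisfy Proposition 2.1, so only the signs $\xi$ remain random.

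We first study the normalized error of an iteration confined to $S$. A *letter* is a triple $p=(\tau,\alpha,\beta)$ with $\tau>0$, $0\le\alpha\le2$ and $|\beta|\le6\delta^4$. Put $B_p=\alpha W+\beta I$. By Proposition 2.1,

$$\|(B_p)_{S\cup J}\|\le7\delta^4\qquad\text{whenever }|J|\le2s_0. \tag{3.2}$$

For $u$ supported in $S$, let $\Phi_p(u)$ be the vector supported in $S$ with entries

$$\Phi_p(u)_i=z_i-h_\delta(z_i+v_i)=r_\delta(z_i+v_i)-v_i,\qquad z=x^*/\tau,\quad v=B_pu,\quad i\in S. \tag{3.3}$$

By (2.2) and (3.2), $\Phi_p$ is $\frac12$-Lipschitz and maps the ball of radius $2\sqrt k$ into itself.

A *word* $\mathbf p$ is a finite sequence of letters. Let $u_{\mathbf p}$ be the result of applying the corresponding maps in order, starting from $0$. For a fixed word, $u_{\mathbf p}$ is an odd function of $\xi$. For a vector function $u$ of $\xi$, let $Du$ be the matrix $(D_lu_i)_{i,l\in S}$.

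**Lemma 3.1** *Let $u=u_{\mathbf p}$ for a nonempty word, and let $z,v$ be the vectors in (3.3) at its last step. For every $\xi$ we have $\|Dv\|\le14\delta^4$, $\|Du\|\le2$ and*

$$Du=\operatorname{diag}(c)+E,\qquad|c_l|\le|r_\delta(z_l)|+C|v_l|/\delta,\qquad\|E\|\le C\delta^3.$$

*Proof* We use induction on the length. The preceding vector $u'$ satisfies $\|Du'\|\le2$, trivially so if $u'=0$. Hence $N=Dv=(B_p)_SDu'$ has norm at most $14\delta^4$.

Reversing sign $l$ changes $v_i$ to $v_i-2N_{il}$ and $z_l$ to $-z_l$. For $i\ne l$, Taylor's formula gives

$$|D_lu_i+h_\delta'(z_i+v_i)N_{il}|\le CN_{il}^2/\delta^2.$$

For $i=l$, the oddness of $r_\delta$ gives

$$|D_lu_l-c_l|\le C|N_{ll}|/\delta,\qquad c_l=\tfrac12\big(r_\delta(z_l+v_l)+r_\delta(z_l-v_l)\big).$$

Thus $E=Du-\operatorname{diag}(c)$ is the sum of three matrices. The first is $-\operatorname{diag}(h_\delta'(z+v))N$. The second is diagonal, with norm at most $C\|N\|/\delta$. The third has entries bounded by $CN_{il}^2/\delta^2$, so its absolute row and column sums, and hence its norm, are at most $C\|N\|^2/\delta^2$. It follows that $\|E\|\le C\delta^3$.

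The stated bound on $c_l$ follows from (2.2). So does $|c_l|\le1+\delta$, which gives $\|Du\|\le2$. □

The next lemma supplies the tail bound that independence of the columns would give for a Gaussian matrix.

**Lemma 3.2** *Let $\nu=(1+3\delta)^2/((2+\varepsilon)\ell)$. For every fixed word, every $i\le n$ and every $t\in[\delta/8,1]$,*

$$\mathbb E\big(|(Wu_{\mathbf p})_i|-t\big)_+^2\le2e^{-t^2/(2\nu)}.$$

*Proof* Let $w=(W_{il})_{l\in S}$ and $g=(Wu_{\mathbf p})_i$. Then $\mathbb Eg=0$ by oddness. By Proposition 2.1 and (3.1), $\|w\|^2\le1/(\kappa\ell)$. In the notation of Lemma 3.1, it follows that

$$\Gamma(g)=\|(Du)^Tw\|^2\le4/(\kappa\ell)\qquad\text{for every }\xi. \tag{3.4}$$

We improve this bound outside a very small event. Put $Y=(\sum_{l\in S}w_l^2v_l^2)^{1/2}$. Each $v_l$ is odd, so Lemma 2.2(i) gives $\mathbb Ev_l^2\le(14\delta^4)^2$. Hence $\mathbb EY\le14\delta^4/\sqrt{\kappa\ell}$.

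Moreover, $Y$ is the maximum over unit vectors $y$ of the functions $\sum_ly_lw_lv_l$, and each of these has $\Gamma\le\mu^2$. By Lemma 2.2(ii), $Y\le15\delta^4/\sqrt{\kappa\ell}$ outside an event $\mathcal B$ of probability at most $\exp(-n^\theta)$.

Outside $\mathcal B$, Lemma 3.1, (2.2) and Proposition 2.1(i) give

$$\Gamma(g)^{1/2}\le(1+\delta)\Big(\frac Km+o(1/\ell)\Big)^{1/2}+\frac{CY}\delta+C\delta^3\|w\|\le\frac{1+2\delta}{\sqrt{(2+\varepsilon)\ell}}. \tag{3.5}$$

We now use Herbst's argument. By Lemma 2.2(i), for $\omega>0$,

$$\frac{d}{d\omega}\frac{\log\mathbb Ee^{\omega g}}{\omega}=\frac{\operatorname{Ent}(e^{\omega g})}{\omega^2\,\mathbb Ee^{\omega g}}\le\frac{\mathbb E[\Gamma(g)e^{\omega g}]}{2\,\mathbb Ee^{\omega g}}. \tag{3.6}$$

Inserting (3.4) shows that $\mathbb Ee^{2\omega g}\le n^{O(1)}$ for $\omega\le3\ell$. By the Cauchy–Schwarz inequality, $\mathcal B$ then contributes $o(1/\ell)$ to $\mathbb E[\Gamma(g)e^{\omega g}]$. Also $\mathbb Ee^{\omega g}\ge1$. Hence (3.5) bounds the right side of (3.6) by $\nu/2$, and

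$$\mathbb Ee^{\pm\omega g}\le e^{\omega^2\nu/2},\qquad0\le\omega\le3\ell.$$

Take $\omega=t/\nu\in[1,3\ell]$ and use $y_+^2\le e^{\omega y}$. □

The BB steplengths and the continuation parameters depend on the signs, so we need a bound that holds for all words at once. Define the norm $\|y\|_*=\max_{|J|\le s_0}\|y_J\|$. For $i\notin S$ set

$$\vartheta_i=(1-\varepsilon/20)(1-2\delta).$$

For $i\in S$, set $\vartheta_i=\delta/8$ when $s\ge kn^{-o(1)}$ is assumed, and $\vartheta_i=+\infty$ otherwise.

**Lemma 3.3** *With high probability, every word satisfies*

$$Z_{\mathbf p}\triangleq\big\|(|Wu_{\mathbf p}|-\vartheta)_+\big\|_*\le\delta^2\sqrt{s_0}.$$

*Proof* Fix a word. For $i\notin S$ and small $\delta$ we have $\vartheta_i^2/(2\nu)\ge(1+\varepsilon/4)\ell$. By Lemma 3.2, these indices contribute at most $2s(s/n)^{\varepsilon/4}=o(s_0)$ to $\mathbb EZ_{\mathbf p}^2$. If $\vartheta_i=\delta/8$ on $S$, the indices in $S$ contribute at most $2ke^{-\delta^2\ell/64}=o(s_0)$. Thus $\mathbb EZ_{\mathbf p}=o(\sqrt{s_0})$, uniformly in the word.

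We can write

$$Z_{\mathbf p}=\max\Big\{y^TWu_{\mathbf p}-\sum_{i:\,y_i\ne0}\vartheta_i|y_i|\ :\ \|y\|\le1,\ |\operatorname{supp}y|\le s_0\Big\}.$$

By Lemma 3.1 and Proposition 2.1(ii), each finite function in this maximum has $\Gamma\le1$. Lemma 2.2(ii) gives

$$\mathbb P\big(Z_{\mathbf p}>\tfrac12\delta^2\sqrt{s_0}\big)\le\exp(-\delta^4s_0/64). \tag{3.7}$$

It remains to reduce to a small set of words. The maps $\Phi_p$ are $\frac12$-Lipschitz, so deleting all but the last $\lceil\log_2n\rceil$ letters changes $u_{\mathbf p}$ by at most $2\sqrt k/n$.

Round $\alpha$ and $\beta$ toward zero to multiples of $1/n$. Divide $[0,2n^2)$ into cells of length $1/n$, and regard $[2n^2,\infty)$ as one more cell. The $\tau$-axis splits into $n^{O(1)}$ intervals, on each of which every ratio $a_i/\tau$ stays in one cell. Replace $\tau$ by a fixed representative of its interval.

By (2.2) and the bound $r(z)\le z^{-1/2}/3$ for $z>1$, these roundings change $\Phi_p$ by at most $C\sqrt k/(\delta n)$ on the ball of radius $2\sqrt k$. By contraction, the total change in $u_{\mathbf p}$, and hence in $Z_{\mathbf p}$, is $o(1)$.

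There are $\exp(O(\log^2n))$ shortened and rounded words, and their list does not depend on $\xi$. A union bound in (3.7) finishes the proof. □

We can now remove the confinement to $S$.

**Theorem 3.1** *Let Assumption 2.1 and (3.1) hold, and fix $0<\delta\le\delta_0(\kappa,\varepsilon)$. With high probability, the following is true simultaneously for all finite or infinite sequences with*

$$\tau_0\ge\|x^*\|_\infty,\qquad\tau_{j+1}\ge(1-\varepsilon/20)\tau_j,\qquad|\lambda_j-1|\le5\delta^4. \tag{3.8}$$

*Let $x^j$ be generated by (2.3) from $x^0=0$. Suppose that either*

(a) *$\eta=h_\delta$; or*

(b) *$\eta=h$, $s\ge kn^{-o(1)}$, and $|a_i/\tau_j-1|\ge2\delta$ for all $i,j$.*

*Then every $x^{j+1}$ has fewer than $s_0$ nonzero entries outside $S$, and*

$$\|x^{j+1}-x^*\|\le3\sqrt k\,\tau_j.$$

*Proof* We work on the event of Lemma 3.3. Put $\tau_{-1}=\tau_0$ and

$$u^j=\frac{x^*-x^j}{\tau_{j-1}},\qquad\alpha_j=\frac{\tau_{j-1}}{\tau_j\lambda_j},\qquad\beta_j=\alpha_j(1-\lambda_j).$$

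By (3.8), $\alpha_j\le(1+\delta)/(1-\varepsilon/20)$, and $p_j=(\tau_j,\alpha_j,\beta_j)$ is a letter. Iteration (2.3) becomes

$$u^{j+1}=z^j-\eta(z^j+v^j),\qquad z^j=x^*/\tau_j,\quad v^j=B_{p_j}u^j.$$

Define $\bar u^0=u^0$, $\bar u^{j+1}=\Phi_{p_j}(\bar u^j)$ and $\bar v^j=B_{p_j}\bar u^j$. Since $\tau_0\ge\|x^*\|_\infty$, we have $\bar u^0=\Phi_{(\tau_0,0,0)}(0)$. Thus every $\bar u^j$ comes from a word.

We prove by induction that

$$|\operatorname{supp}u^j\setminus S|<s_0,\qquad\|u^j-\bar u^j\|\le\sqrt{s_0}. \tag{3.9}$$

This implies the theorem, since $\|\bar u^j\|\le2\sqrt k$. It is clear for $j=0$. If it holds for $j$, then (3.2) gives

$$\|(v^j-\bar v^j)_{S\cup J}\|\le7\delta^4\sqrt{s_0}\qquad\text{whenever }|J|\le s_0. \tag{3.10}$$

Consider first the indices $i\notin S$. There $\bar v^j_i=\alpha_j(W\bar u^j)_i$ and $\alpha_j\vartheta_i\le1-\delta$. By Lemma 3.3 and (3.10),

$$\big\|(|v^j_{S^c}|-1+\delta)_+\big\|_*\le3\delta^2\sqrt{s_0}.$$

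Hence fewer than $s_0$ of these indices have $|v_i^j|\ge1$. Only these can have $u_i^{j+1}\ne0$, and for them

$$|u_i^{j+1}|\le|v_i^j|\le(|v_i^j|-1+\delta)/\delta.$$

So the support bound in (3.9) persists, and $\|u^{j+1}_{S^c}\|\le3\delta\sqrt{s_0}$.

On $S$, in case (a), (2.2) and (3.10) give $\|(u^{j+1}-\bar u^{j+1})_S\|\le C\delta^3\sqrt{s_0}$. This completes the induction in case (a).

In case (b) there is an additional error $|h-h_\delta|(z_i^j+v_i^j)\le2$ at each $i\in S$. By the gap condition, it vanishes unless $|v_i^j|\ge\delta$. We count these indices.

Put $\bar v^{-1}=0$. For $i\in S$, (3.3) gives $|\bar u_i^j|\le2+|\bar v_i^{j-1}|$. Therefore

$$(|\bar v_i^j|-\delta/2)_+\le2\big(|(W\bar u^j)_i|-\delta/8\big)_++6\delta^4(|\bar v_i^{j-1}|-\delta/2)_+.$$

Iterating this inequality and using Lemma 3.3, we get $\|(|\bar v_S^j|-\delta/2)_+\|_*\le3\delta^2\sqrt{s_0}$ for all $j$. By (3.10), the same bound holds for $v^j$ with $4$ in place of $3$.

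So at most $64\delta^2s_0$ indices in $S$ have $|v_i^j|\ge\delta$. The additional error has norm at most $16\delta\sqrt{s_0}$, and (3.9) again persists. □

The BB rule and the line search keep the steplength in the range (3.8), as the next theorem shows.

**Theorem 3.2** *Let Assumption 2.1 and (3.1) hold, and fix $0<\delta\le\delta_0(\kappa,\varepsilon)$. With high probability, every run of the smoothed version of Algorithm 2.1 satisfies*

$$\|x^{j+1}-x^*\|\le5\sqrt k\,\rho_j^{2/3},\qquad j=0,1,\dots. \tag{3.11}$$

*If $s\ge kn^{-o(1)}$, the same holds for every run of the exact version such that*

$$\big|a_i/(\tfrac32\rho_j^{2/3})-1\big|\ge3\delta\qquad\text{for all }i,j. \tag{3.12}$$

*In particular, $x^j\to x^*$ when $\rho_j\to0$, and the convergence is R-linear when $\rho_j$ decreases geometrically.*

*Proof* By Proposition 2.1(ii), $\|b\|\ge(1-o(1))\|x^*\|$. As long as all trial values satisfy $|\lambda_j-1|\le5\delta^4$, the choice of $\rho_0$ and Step 5 therefore imply (3.8). Likewise, (3.12) implies the gap condition of Theorem 3.1(b). That theorem then applies to every trial point, because the point is the last iterate of an admissible finite sequence.

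We verify the bound on $\lambda_j$ by induction over the trials. It holds at the first trial. Each difference $d$ between a trial point and the current iterate is supported in $S\cup J$ for some $|J|\le2s_0$. Hence $\|Ad\|^2=(1+o(1))\|d\|^2$, and Step 4 returns $\bar\lambda=1+o(1)$. This settles the smoothed version.

In the exact version, the minimizing property of $h$ gives

$$F_{\rho_j}(x^j+d)\le F_{\rho_j}(x^j)+\tfrac12\big(\|Ad\|^2-\lambda_j\|d\|^2\big).$$

Thus a trial with $1+3\delta^4\le\lambda_j\le1+5\delta^4$ is accepted. A rejected trial is followed by one with $\lambda_j\le\sigma_2(1+3\delta^4)\le1+5\delta^4$. The induction closes, and the line search terminates since $\sigma_1>1$.

Finally, $3\tau_j\le5\rho_j^{2/3}$, which gives (3.11). □

**Remark 3.1** Suppose that the magnitudes belong to a fixed finite set, as they do for the $\pm1$ signals of [23]. Let the numbers $\frac32\rho_j^{2/3}$ lie on a fixed geometric grid that misses this set. Then (3.12) holds for all sufficiently small $\delta$.

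## 4 The Threshold of $L_1$ Minimization

We begin with the sufficient condition. Its proof uses an inexact dual certificate, an idea familiar from [6].

**Theorem 4.1** *Let Assumption 2.1 hold, fix $\varepsilon\in(0,1]$, and let $m\ge(2+\varepsilon)k\ell$. With high probability, $x^*$ is the unique solution of (1.2).*

*Proof* Condition on positions that satisfy Proposition 2.1. Let $A_S$ consist of the columns indexed by $S$, and put $y=A^TA_S(I+W_S)^{-1}\xi$. Then $y_S=\xi$, and $y$ is orthogonal to $\ker A$.

For $i\notin S$, the entry $y_i$ is a Rademacher sum with variance at most $(1+o(1))/((2+\varepsilon)\ell)$. Put $e=(|y_{S^c}|-1+\varepsilon/20)_+$. Hoeffding's exponential moment bound, used as at the end of Lemma 3.2, gives

$$\mathbb E\|e\|^2\le2ne^{-(1+\varepsilon/4)\ell}=o(s_0).$$

Hence $\|e\|=o(\sqrt{s_0})$ with high probability.

Let $0\ne d\in\ker A$. Split $S^c$ into consecutive blocks $J_1,J_2,\dots$ of size $s_0$, in decreasing order of $|d_i|$; the last block may be shorter. Then $\sum_{i\ge2}\|d_{J_i}\|\le\|d_{S^c}\|_1/\sqrt{s_0}$. Since $Ad=0$, Proposition 2.1(ii) gives $\|d_{S\cup J_1}\|\le2\sum_{i\ge2}\|d_{J_i}\|$. Thus $0<\|d\|\le3\|d_{S^c}\|_1/\sqrt{s_0}$, and

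$$\|x^*+d\|_1-\|x^*\|_1\ge\|d_{S^c}\|_1-y_{S^c}^Td_{S^c}\ge\frac\varepsilon{20}\|d_{S^c}\|_1-\|e\|\|d\|>0.\qquad\square$$

For the converse we construct a cheaper representation of the data from the columns that are most correlated with it. Until the end of this section, $A$ is a tight frame, $\varepsilon\in(0,1]$ is fixed, and

$$n^\theta\le k\le n^{1-\theta},\qquad k\le m\le(2-\varepsilon)k\log(n/k),\qquad\mu\le m^{-1/3}. \tag{4.1}$$

Then $1/R$ and $\mu$ are polynomially small in $n$, and $\log R=(1+o(1))\log(n/k)$. We write $X\simeq Y$ if $X=(1+O(n^{-\zeta}))Y$ for some fixed $\zeta>0$.

Redefine

$$\nu=\frac1{(2-\varepsilon/2)\log R},\qquad k_1=\nu m,\qquad\pi=\frac{k_1}n=\frac\nu R.$$

Then $k_1\to\infty$, and $k_1\le(1-\varepsilon/5)k$ for large $n$. Let $\tilde x$ have independent entries, equal to $1$ and to $-1$ with probability $\pi/2$ each and to $0$ otherwise. Put $w=W\tilde x$.

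With $\Lambda=\log^2n$ and $t_0=1+\varepsilon/20$, define

$$L(t)=\frac1{1+e^{-\Lambda(t-t_0)}},\qquad\varphi(t)=L(t)-L(-t),\qquad\psi(t)=L(t)+L(-t).$$

The function $\log\psi$ is $\Lambda$-Lipschitz, and

$$|\varphi^{(i)}|+|\psi^{(i)}|\le C\Lambda^i\psi,\qquad0\le i\le5. \tag{4.2}$$

For $g\sim N(0,\nu)$, put $q=\mathbb E\psi(g)$ and $c=\mathbb E\varphi'(g)$. For large $n$,

$$qR\ge R^{\varepsilon/8},\qquad c\nu\ge(1+\varepsilon/50)q. \tag{4.3}$$

The first bound follows from $q\ge\frac12\mathbb P(|g|\ge t_0)$ and $t_0^2/(2\nu)\le(1-\varepsilon/7)\log R$. For the second, integration by parts gives $c\nu=\mathbb E|g||\varphi(g)|$. We have $|\varphi|\ge\psi-2e^{-\Lambda}$ everywhere, and $\psi(t)\le2e^{-\Lambda\varepsilon/40}$ for $|t|\le1+\varepsilon/40$. Both exponential terms are $o(q)$, which proves the bound. In particular, $c\ge q$.

**Lemma 4.1** *Uniformly over $i\ne l$,*

$$\mathbb E\psi(w_i)\simeq q,\qquad\mathbb E\psi(w_i)\psi(w_l)\simeq q^2,\qquad\mathbb E\varphi'(w_i)\simeq c.$$

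*Moreover, there are numbers $c_{il}\simeq c^2$ such that*

$$\mathbb E\varphi(w_i)\varphi(w_l)=c_{il}\,\nu W_{il}+O(\Lambda^4\mu^2q^2).$$

*Proof* Suppose first that the entries of $\tilde x$ are replaced by independent $N(0,\pi)$ variables. By (2.5), $w_i$ has variance $\nu(1+O(\mu+1/R))$, and the covariance of $w_i$ and $w_l$ is $\nu(1-2/R)W_{il}$.

For a centered Gaussian pair and a test function $T$, the derivative of $\mathbb ET$ with respect to the covariance is $\mathbb E\partial_1\partial_2T$. Its derivative with respect to the first variance is $\frac12\mathbb E\partial_1^2T$. By (4.2), the logarithmic derivatives of the first two expectations in the lemma are $O(\Lambda^2)$, and the derivative of the third is $O(\Lambda^3q)$. The first three assertions follow.

For the last assertion, expand in the covariance about zero. The constant term vanishes because $\varphi$ is odd. The linear coefficient is $\mathbb E\varphi'(w_i)\,\mathbb E\varphi'(w_l)\simeq c^2$, and the second derivative is $O(\Lambda^4q^2)$.

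We return to $\tilde x$ by Lindeberg's method, replacing one entry at a time. The two distributions have the same moments up to order three, and both satisfy $\mathbb E|X|^4e^{2\Lambda\mu|X|}\le C\pi$. Let $\Psi(y)=\psi(y_1)\psi(y_2)$, and let $T$ be either $\Psi$ or $\varphi(y_1)\varphi(y_2)$. By Taylor's formula, (4.2) and the Lipschitz bound on $\log\psi$, replacing entry $j$ changes $\mathbb ET(w_i,w_l)$ by at most

$$C\Lambda^4\pi\,(W_{ij}^4+W_{lj}^4)\,\mathbb E\Psi(w_i,w_l).$$

Here the last expectation is taken just before the replacement. By (2.5), the factors in front of it sum to $O(\Lambda^4\mu^2)$.

Taking $T=\Psi$ shows that $\mathbb E\Psi\simeq q^2$ at every stage. The total error for either choice of $T$ is therefore $O(\Lambda^4\mu^2q^2)$. The same argument in one variable gives an error $O(\Lambda^5\mu^2q)$ for $\psi$ and $\varphi'$. □

**Theorem 4.2** *Fix $\theta>0$ and $\varepsilon\in(0,1]$, and let $A$ be a tight frame with $\mu\le m^{-1/3}$. Suppose that $n^\theta\le k\le n^{1-\theta}$ and $m\le(2-\varepsilon)k\log(n/k)$. Then, whatever the magnitudes, with high probability $x^*$ is not the unique solution of (1.2).*

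*Proof* The columns on the support of a unique solution are linearly independent. So the case $m<k$ is immediate, and we may assume (4.1).

Put $y=\varphi(w)$. We show that $Ay$ is close to $cRA\tilde x$ by computing three second moments. First,

$$\mathbb E\|A\tilde x\|^2=\pi n=k_1. \tag{4.4}$$

Next, let $w_i'=w_i-W_{il}\tilde x_l$. By (4.2),

$$\mathbb E[\tilde x_l\varphi(w_i)]=\tfrac\pi2\,\mathbb E\big[\varphi(w_i'+W_{il})-\varphi(w_i'-W_{il})\big]=\pi W_{il}\big(\mathbb E\varphi'(w_i)+O(\mu\Lambda^2q)\big).$$

Multiply by $(I+W)_{il}$ and sum over $i,l$. We have $\sum_{i,l}W_{il}^2=n(R-1)$ and $\sum_i|W_{ii}|\le n\mu$. Lemma 4.1 therefore gives

$$\mathbb E(Ay)^TA\tilde x\simeq cRk_1. \tag{4.5}$$

Finally, $\sum_{i,l}|W_{il}|\le n\sqrt{nR}=n^2/\sqrt m$. Separating the diagonal terms and using Lemma 4.1, we obtain

$$\mathbb E\|Ay\|^2=\nu\sum_{i\ne l}c_{il}W_{il}^2+O(nq)+O\big(\Lambda^4\mu^2q^2n^2/\sqrt m\big).$$

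The first term is $\simeq c^2\nu nR=c^2R^2k_1$, and this quantity is at least $q^2nR$ by (4.3). The relative sizes of the other two terms are thus $O(1/(qR))$ and $O(\Lambda^4\mu^2\sqrt m)$. Both are polynomially small, so

$$\mathbb E\|Ay\|^2\simeq c^2R^2k_1. \tag{4.6}$$

By (4.4)–(4.6), the vector $e=A\tilde x-Ay/(cR)$ satisfies $\mathbb E\|e\|^2=O(n^{-\zeta}k_1)$ for some $\zeta>0$. Since $m=O(k_1\log n)$, we have $\sqrt m\,\|e\|=o(k_1)$ with high probability.

Define

$$x'=\frac y{cR}+\frac{A^Te}R.$$

Then $Ax'=A\tilde x$ and $\|A^Te/R\|_1\le\sqrt m\,\|e\|$. Since $nq\to\infty$, Lemma 4.1 and Chebyshev's inequality give $\|y\|_1\le\sum_i\psi(w_i)=(1+o(1))nq$ with high probability. Also $\|\tilde x\|_1=(1+o(1))k_1$ with high probability. By (4.3),

$$\|x'\|_1\le(1+o(1))\frac{mq}c+o(k_1)\le\frac{1+o(1)}{1+\varepsilon/50}\,k_1<\|\tilde x\|_1.$$

With high probability $\tilde x$ has at most $k$ nonzero entries. By adding uniformly random positions and signs, we can couple it with $x^*$ so that $\tilde x_i=\operatorname{sgn}x_i^*$ whenever $\tilde x_i\ne0$. For $0<t<\min_ia_i$, the vector $x^*+t(x'-\tilde x)$ is feasible for (1.2). Its $L_1$ norm is at most

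$$\|x^*\|_1-t\|\tilde x\|_1+t\|x'\|_1<\|x^*\|_1.\qquad\square$$

## 5 Comparison on Structured Matrices

The gain over $L_1$ minimization is governed by $K/k$. Equal magnitudes give $K=k$. If half of the magnitudes are $1$ and half are $10$, the bound $r(z)^2\le1/(9z)$ for $z>1$ gives $K\le0.51k$. This example is covered by Remark 3.1. The next proposition covers Gaussian, Laplace and uniform entries.

**Proposition 5.1** *If the magnitudes are drawn independently from a nonincreasing density on $(0,\infty)$, then $K\le(1/3+o(1))k$ with high probability as $k\to\infty$.*

*Proof* The function $r^2$ is an average of indicators of intervals. By the Glivenko–Cantelli theorem, $k^{-1}\sum_ir(a_i/\tau)^2-\mathbb Er(a_1/\tau)^2$ tends to zero uniformly in $\tau$. Since the density is nonincreasing, $\mathbb E[a_1^2;\,a_1\le\tau]\le\frac13\tau^2\,\mathbb P(a_1\le\tau)$. Hence

$$\mathbb Er(a_1/\tau)^2\le\tfrac13\mathbb P(a_1\le\tau)+\tfrac19\mathbb P(a_1>\tau)\le\tfrac13.\qquad\square$$

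Random magnitudes are understood to be independent of the positions, the signs and the matrix.

**Corollary 5.1** *Let $U$ be an $n\times n$ orthogonal matrix with entries $O(n^{-1/2})$. Let $A$ consist of $m$ uniformly chosen distinct rows of $\sqrt{n/m}\,U$, independent of the signal. Fix $\theta>0$ and $\kappa,\varepsilon\in(0,1]$, and let $n^\theta\le k\le n^{1-\theta}$. Each of the following holds with high probability.*

(i) *The signal $x^*$ is the unique solution of (1.2) if $m\ge(2+\varepsilon)k\log(n/k)$, and it is not if $m\le(2-\varepsilon)k\log(n/k)$.*

(ii) *If $K\le(\kappa+o(1))k$, $m\ge(2+\varepsilon)\kappa k\log(n/k)$ and $\delta\le\delta_0(\kappa,\varepsilon)$ is fixed, then the smoothed version of Algorithm 2.1 satisfies (3.11). So does the exact version under (3.12).*

*Proof* We may assume $m\ge k$, since otherwise only the trivial case of Theorem 4.2 is involved. The matrix is a tight frame. Hoeffding's inequality [12] gives $\mu=O(\sqrt{\log n/m})\le m^{-1/3}$ with high probability.

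The restricted isometry theorem for bounded orthogonal systems gives $\Delta_s=O(\sqrt{s\log^4n/m})$ with high probability, whenever this bound tends to zero; see [16] and [11, Chap. 12]. Take $s=\lfloor k/\log^5n\rfloor$. Then Assumption 2.1 holds with $\theta/3$ in place of $\theta$, and $\ell=(1+o(1))\log(n/k)$.

Condition on $A$. Theorem 4.1, with $\varepsilon/2$ in place of $\varepsilon$, and Theorem 4.2 give (i). Theorem 3.2 gives (ii). □

For magnitudes as in Proposition 5.1, suppose that $m/(k\log(n/k))$ tends to a number in $(2/3,2)$. Then $L_1$ minimization fails, while smoothed half thresholding with suitable parameters converges linearly to the signal.

A separation also holds with no randomness in the matrix. If $m$ is a power of $4$, the Kerdock construction [4] gives $m/2$ orthonormal bases of $R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$. Their union is a tight frame with $n=m^2/2$ and $\mu=m^{-1/2}$.

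**Corollary 5.2** *Let $A$ be this frame, let the magnitudes be as in Proposition 5.1, and let $k=\lfloor c_0m/\log m\rfloor$ with fixed $c_0\in(1/2,1)$. With high probability, $x^*$ is not the unique solution of (1.2), whereas the smoothed version of Algorithm 2.1, with suitable fixed $\varepsilon$ and $\delta$, satisfies (3.11).*

*Proof* Take $s=\lfloor\sqrt m/\log m\rfloor$. Then $\Delta_s\le s\mu\to0$, and Assumption 2.1 holds with $\theta=1/5$. We have $\ell=(3/2+o(1))\log m$ and $\log(n/k)=(1+o(1))\log m$. For small $\varepsilon$, Theorem 3.2 applies with $\kappa=1/3$ because $c_0<1$, and Theorem 4.2 applies because $c_0>1/2$. □

## 6 Final Remarks

For signals with random support and signs, a restricted isometry of order $kn^{-o(1)}$ is enough to give a tight frame with $\mu\le m^{-1/3}$ the Gaussian $L_1$ threshold. On the same matrices, smoothed BB-like half thresholding goes below that threshold whenever $K/k$ stays bounded away from one.

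The results are asymptotic and concern noiseless data with $n^\theta\le k\le n^{1-\theta}$. They require slower continuation and finer backtracking than the experiments in [23]. For half thresholding we have proved a sufficient number of measurements, and we do not claim that it is necessary. We have not been able to remove condition (3.12) for the unsmoothed operator, or to replace $\log(n/s)$ by $\log(n/k)$ for the Kerdock frames.
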